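# The Price of Feature-Learning Collapse: A Sample-Complexity Separation Between Depth Scalings of ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

When a ResNet with two-layer blocks is deepened under depth-$\mu$P, the first layer of each block stops learning features, although the residual stream keeps evolving. We prove that this collapse has a statistical cost. We study gradient descent with smooth activations, branch scale $L^{-\alpha}$, and hyperparameters and step counts independent of the depth $L$, taking the infinite-width limit first. For $1/2\le\alpha<1$, predictions at infinite depth distinguish no more than the ***two-dimensional Weisfeiler–Leman test*** on the data, whatever the hyperparameters.

We then consider a $q$-XOR task in dimension $d$ with sign augmentation. A test margin that survives the depth limit takes $d^{q/2}$ samples, up to logarithms, for every such $\alpha$. It takes $O(d)$ samples for $\alpha=1$ and $\Omega(d^q)$ for rotation-invariant kernels. The upper bounds use tuned hyperparameters and an activation with nonzero $q$-th derivative at zero, and their margins may be very small. On a variant of the task where the lower bound persists, $\alpha=1$ succeeds with nearly $d$ samples, polynomial width, inverse-polynomial margin and $O(1)$ steps. Finally, we give a 24-example training set on which the depth-$\mu$P test margin decays exactly like $1/L$.

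## 1 Introduction

Scaling laws suggest that a larger network should be a better one (Kaplan et al., 2020). To act on this, one needs a rule for enlarging a network without changing how it trains. For width, $\mu$P provides such a rule (Yang & Hu, 2021). For depth there are two candidates. Depth-$\mu$P multiplies each residual branch by $L^{-1/2}$ (Yang et al., 2024; Bordelon et al., 2024b), and CompleteP multiplies it by $L^{-1}$ (Dey et al., 2025).

The candidates differ sharply on two-layer blocks. Under depth-$\mu$P each block becomes linear in its weight updates (Yang et al., 2024; Chizat, 2025). Yao, Wu & Gao (2025), whose paper is our starting point, describe this as a collapse of the internal representation alongside an active residual stream. For one-layer blocks, they also argue that the infinite-depth limit acts as a *capacity ceiling*, which can be raised by enlarging the time horizon $T$.

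Together, these ideas lead to a question: *where is the ceiling of a collapsed network?* Such a network is not a kernel machine, since its embedding and residual stream still move by order one. Lower bounds for kernels therefore do not apply. To our knowledge, the case that collapse hurts generalization has rested on experiments and heuristic criteria.

We identify a ceiling and measure its cost in samples. All results concern two-layer blocks, smooth activations and gradient descent with depth-independent hyperparameters. All lower bounds are at infinite width, with the data and the number of steps fixed as $L$ grows.

- **A combinatorial capacity ceiling.** For $\alpha<1$, examples that the two-dimensional Weisfeiler–Leman test cannot separate receive asymptotically equal predictions. No choice of $T$ removes this restriction. Higher-dimensional tests control higher orders in $1/L$ (Theorem 1).
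- **Three sample complexities.** On sign-augmented $q$-XOR, rotation-invariant kernels need $\Omega(d^q)$ samples for a nonvanishing test margin. Collapsed networks need $d^{q/2}$ up to logarithms. With tuned hyperparameters and $\phi^{(q)}(0)\ne0$, collapsed networks attain this bound, while $\alpha=1$ needs only $O(d)$ (Theorem 2 and Proposition 2).
- **A gap at polynomial size.** For a non-uniform distribution of supports, the lower bound persists on half of the test mass. On that distribution, $\alpha=1$ succeeds with $d\log^2 d$ samples, polynomial width and $O(1)$ steps (Theorem 3).
- **An exact inverse scaling law.** On an explicit dataset, with suitable fixed hyperparameters, the test margin is positive at every depth and decays as a known power of $L$. The training margin stays bounded below (Theorem 4).

## 2 Preliminaries

**ResNets with two-layer blocks.** Fix $\alpha\in[1/2,1]$ and a time horizon $T=c^2$, with $c>0$. The network is

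$$h_0=Ux,\quad z_\ell=\tfrac1{\sqrt n}W_{\ell,1}h_{\ell-1},\quad h_\ell=h_{\ell-1}+\tfrac{c}{L^{\alpha}\sqrt n}W_{\ell,2}\,\phi(z_\ell),\quad f(x)=\tfrac1n v^\top h_L. \tag{1}$$

The entries of $U\in\mathbb R^{n\times d}$, $W_{\ell,i}\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$ start i.i.d. $\mathcal N(0,1)$. We write
$$\varepsilon=L^{\alpha-1},\qquad \nu=L^{1-2\alpha}.$$
Both lie in $(0,1]$, and collapse corresponds to $\varepsilon\to0$.

**Training.** Let $X$ be a finite set of training and test examples with inputs $x_a$. Step $k=0,\dots,K-1$ is a gradient step on $\sum_a\mathcal L_{k,a}(f(x_a))$. The functions $\mathcal L_{k,a}$ encode labels, minibatches and schedules, and vanish on test examples. The learning rates are $n\eta_U$ for $U$, $n\eta_v$ for $v$, and $n\eta_iL^{2\alpha-1}/c$ for $W_{\ell,i}$. Thus $\alpha=1/2$ is depth-$\mu$P, and $\alpha=1$ is the gradient-descent form of CompleteP.

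The *hyperparameters* are $T$, $K$, the four nonnegative constants $\eta$, the losses and the input scale. They never depend on $n$ or $L$.

**Assumption 1.** *The activation $\phi$ is smooth, and $\phi^{(j)}$ is bounded for each $j\ge1$. Each $\mathcal L_{k,a}'$ is Lipschitz.*

This assumption is in force throughout. We write $\mathring f^{(k)}$ for the almost sure limit, as $n\to\infty$, of the output after $k$ steps. Unless stated otherwise, constants may depend on the data and hyperparameters, but not on $L$ or the layer $\ell$.

## 3 The Capacity Ceiling of Collapsed Blocks

### 3.1 Training dynamics at infinite width

We index vectors and matrices by $\mathcal I=\{0,\dots,K\}\times X$, and write $j\prec i$ if $j$ belongs to an earlier step than $i$. A matrix $M$ is *causal* if $M_{ij}=0$ whenever $i\prec j$. It is *strictly causal* if $M_{ij}=0$ unless $j\prec i$. Put

$$G_{(k,a),(k',b)}=\langle x_a,x_b\rangle,\quad J=\mathbf 1\mathbf 1^\top,\quad r_{(k,a)}=-\mathcal L'_{k,a}(\mathring f^{(k)}(x_a)),\quad M^\flat_{ij}=1_{j\prec i}\,M_{ij}r_j .$$

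**Definition 1** (Block map). *Let $\Theta=(H,\Gamma,A,B)$, where $H,\Gamma$ are positive semidefinite, $A$ is strictly causal and $B$ is causal. For independent $\hat z\sim\mathcal N(0,H)$ and $\hat p\sim\mathcal N(0,\Gamma)$, solve recursively*
$$z=\hat z+\varepsilon A\delta,\qquad p=\hat p+\varepsilon B\phi(z),\qquad \delta=\phi'(z)\odot p. \tag{2}$$
*Set $\Psi_\varepsilon(\Theta)=(\Phi,\Delta,P,Q)$, where*
$$\Phi=\mathbb E\,\phi(z)\phi(z)^\top,\quad \Delta=\mathbb E\,\delta\delta^\top,\quad P=\tfrac1\varepsilon\mathbb E\,\tfrac{\partial\phi(z)}{\partial\hat p},\quad Q=\tfrac1\varepsilon\mathbb E\,\tfrac{\partial\delta}{\partial\hat z}.$$

**Proposition 1.** *We have $\mathring f_i=\mathbb E[g_{L,i}h_{L,i}]$, where the random vectors $h_\ell,g_\ell\in\mathbb R^{\mathcal I}$ solve*
$$\begin{aligned}
h_0&=\hat h+\eta_UG^\flat g_0, & h_\ell&=h_{\ell-1}+c\,\zeta_\ell+\tfrac cL D_\ell\, g_\ell, & D_\ell&=P_\ell+\eta_2\Phi_\ell^\flat,\\
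g_L&=\hat v\mathbf 1+\eta_vJ^\flat h_L, & g_{\ell-1}&=g_\ell+c\,\xi_\ell+\tfrac cL\tilde D_\ell\, h_{\ell-1}, & \tilde D_\ell&=Q_\ell+\eta_1\Delta_\ell^\flat .
\end{aligned} \tag{3}$$
*The sources $\hat h,\hat v,\zeta_\ell,\xi_\ell$ are independent centered Gaussians with covariances $G,\ 1,\ \frac\nu L\Phi_\ell,\ \frac\nu L\Delta_\ell$. Moreover $(\Phi_\ell,\Delta_\ell,P_\ell,Q_\ell)=\Psi_\varepsilon(\Theta_\ell)$, where*
$$H_\ell=\mathbb E\,h_{\ell-1}h_{\ell-1}^\top,\quad \Gamma_\ell=\mathbb E\,g_\ell g_\ell^\top,\quad A_\ell=\nu\tfrac{\partial h_{\ell-1}}{\partial\xi_\ell}+\eta_1H_\ell^\flat,\quad B_\ell=\nu\tfrac{\partial g_\ell}{\partial\zeta_\ell}+\eta_2\Gamma_\ell^\flat . \tag{4}$$

The system is solved in the order of the forward and backward passes. The vectors $h_\ell,g_\ell$ are linear forms in the sources, and the derivatives in (4) are their formal coefficients. We do not use gradient independence: all terms created by weight reuse are kept.

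### 3.2 Indistinguishable examples

**Definition 2.** *An **$m$-system** is a nonempty family $\mathcal M$ of injective maps $\pi:Y\to X$, with $Y\subseteq X$ and $|Y|\le m$, that is closed under restriction and satisfies:*

1. *$\langle x_{\pi a},x_{\pi b}\rangle=\langle x_a,x_b\rangle$ and $\mathcal L_{k,\pi a}=\mathcal L_{k,a}$ for all $a,b\in Y$ and all $k$.*
2. *If $|Y|<m$, there is a bijection $\tau$ of $X$ such that $\pi\cup\{b\mapsto\tau b\}\in\mathcal M$ for every $b\in X$.*

*We write $a\equiv_m a'$ if some $m$-system contains the map $a\mapsto a'$.*

This is the bijective pebble game of Hella (1996). It corresponds to the $(m-1)$-dimensional Weisfeiler–Leman test on the Gram matrix, with the losses as vertex colors (Cai et al., 1992). Our proofs use only the definition. Equivalent examples need not be related by any symmetry of the dataset.

**Theorem 1** (Capacity ceiling). *Let $m\ge3$ and $a\equiv_m a'$. For every choice of hyperparameters there is a constant $C$ such that, for all $L$,*
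$$\big|\mathring f^{(K)}(x_a)-\mathring f^{(K)}(x_{a'})\big|\le C\,L^{-2(1-\alpha)\lfloor m/2\rfloor}.$$

At $\varepsilon=0$, the system (2)–(4) is built from matrix products and functions of pairs of examples. It therefore never compares more than three examples at once. Each power of $\varepsilon$ lets an inner neuron involve one more example.

## 4 The Sample Complexity of Depth Scalings

**The task.** Fix $q\ge3$ and a hidden vector $w\in\{\pm1\}^d$. A *support* is a $q$-subset $S\subset[d]$. For $s\in\{\pm1\}^S$ and an input scale $\rho>0$, let
$$x_{S,s}=\rho\sum_{i\in S}s_ie_i,\qquad y_{S,s}=\prod_{i\in S}s_iw_i.$$

We draw $N$ training supports and a test support $S_0$ i.i.d., and write $\mathcal S$ for the set of training supports. One label on a support determines all the others, and we use this *sign augmentation*. Precisely, we require
$$\mathcal L_{k,(S,s)}(f)=\lambda_{k,S}\,\mathcal L(f,y_{S,s}),\qquad \lambda_{k,S}=0\ \text{ for } S\notin\mathcal S .$$
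So a minibatch consists of whole supports. Performance is measured by the *margin*
$$\mu_L(S)=2^{-q}\sum_s y_{S,s}\,\mathring f^{(K)}(x_{S,s}).$$

This is the classification margin of the sign-averaged predictor $2^{-q}\sum_t(\prod_it_i)\mathring f^{(K)}(x_{S,ts})$. If $\mu_L(S)\to0$, Jensen's inequality shows that the network is asymptotically no better on $S$ than the zero predictor, for any convex margin loss. If $\mu_L(S)\ge\gamma>0$, a depth-independent output multiplier makes the logistic loss of the averaged predictor arbitrarily small.

**Theorem 2** (Sample complexity). *Let the supports be uniform and let $w$ be arbitrary. Here $o(1)$ refers to $d\to\infty$.*

*(a) Let $\alpha<1$ and $N=o((d/\log d)^{q/2})$, and fix $j\ge1$. With probability $1-o(1)$, every choice of hyperparameters gives $\mu_L(S_0)=O(L^{-j})$ as $L\to\infty$.*

*Now assume $\phi^{(q)}(0)\ne0$. In each case below there are hyperparameters and $\gamma>0$, depending only on $d,q,\phi,\alpha$, with the stated property.*

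*(b) Let $\alpha<1$ and $N\ge d^{q/2}\log d$. With probability $1-o(1)$, $\liminf_L\mu_L(S)\ge\gamma$ for every support $S$.*

*(c) Let $\alpha=1$. With probability at least $1-\frac{d+1}{N+1}$, $\inf_L\mu_L(S_0)\ge\gamma$.*

The condition on $\phi$ holds for tanh when $q$ is odd and for GELU when $q$ is even. Parts (b) and (c) use full-batch steps on the loss $-yf$, small $T$ and $\rho$, and some zero learning rates. Part (a) covers all such choices, including data-dependent ones.

**Proposition 2.** *Run kernel gradient descent from the zero function on the same losses, with any rotation-invariant kernel. The margin is zero on every support outside $\mathcal S$. Hence a positive test margin with constant probability requires $N=\Omega(d^q)$.*

Theorem 2 gives no quantitative bound on $\gamma$, so realizing it might require an enormous width. A different distribution of supports removes this concern for $\alpha=1$.

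**Theorem 3** (Separation at polynomial size). *Assume $\phi^{(q)}(0)\neq0$. There are a constant $C=C(q,\phi)$ and, for each large $d$, a distribution on supports with the following properties.*

*(a) Let $\alpha<1$ and $N=o((d/\log d)^{q/2})$. With probability at least $1/2-o(1)$, every choice of hyperparameters gives $\mu_L(S_0)\to0$.*

*(b) Let $\alpha=1$ and $N\ge d\log^2d$. There are hyperparameters, depending only on $d,q,\phi$ and with $K\le C$, such that the following holds for each $w$, $n\ge d^C$ and $L\le e^{n/4}$. With probability $1-o(1)$ over the sample and the initialization, the finite network (1) has margin at least $d^{-C}$ on every support of positive probability.*

## 5 An Inverse Scaling Law in Depth

Let $q$ be odd. Take the edges of the complete graph on $q+1$ vertices as coordinates. The edges at a vertex form a support, called its *star*. We train on $q$ stars and test on the remaining star $S_0$.

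**Theorem 4.** *For this dataset and any $\alpha\in[1/2,1]$, every choice of hyperparameters gives $|\mu_L(S_0)|\le CL^{-(1-\alpha)(q-1)}$. If $\phi^{(q)}(0)\ne0$, there are hyperparameters with $K=q$, and $\gamma>0$, such that for all $L\ge1$,*
$$\mu_L(S_0)\ge\gamma L^{-(1-\alpha)(q-1)},\qquad \mu_L(S)\ge\gamma\quad(S\in\mathcal S).$$

Thus the exponent of Theorem 1 is attained for every odd $m$. For $q=3$ there are 24 training examples in $\mathbb R^6$. With tanh, the test margin is $\Theta(1/L)$ under depth-$\mu$P and $\Theta(1)$ under CompleteP. On this dataset, all of the depth-$\mu$P test margin comes from the finite-depth correction, so approaching the limit makes the network worse.

## 6 Conclusions

Collapse of the inner layer restricts how a ResNet can generalize, and no fixed time horizon, learning rate or training length lifts the restriction. On sign-augmented $q$-XOR, the feature learning that remains halves the kernel exponent from $q$ to $q/2$. Within the family (1), only $\alpha=1$ reaches exponent one.

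The lower bounds are asymptotic, with constants that depend on the data and on $K$, and they use sign augmentation. We do not treat Adam, normalization layers, ReLU or one-layer blocks. The depth-aware rule $\eta_1\propto\sqrt L$ of Yao et al. (2025) also lies outside our family. It multiplies the first-layer part of the initial tangent kernel, which is already of order one, by $\sqrt L$.

## References

- Atserias, Bulatov, Dawar (2009). Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.*
- Barak, Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Barzilai (2026). A distribution-free separation between learned and fixed features. arXiv:2610.25335.
- Ben-Sasson, Wigderson (2001). Short proofs are narrow. *J. ACM*.
- Bollobás (1988). The isoperimetric number of random regular graphs. *European J. Combin.*
- Bollobás (2001). *Random Graphs*, 2nd ed.
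- Bordelon, Chaudhry, Pehlevan (2024a). Infinite limits of multi-head transformer dynamics. *NeurIPS*.
- Bordelon, Noci, Li, Hanin, Pehlevan (2024b). Depthwise hyperparameter transfer in residual networks. arXiv:2309.16620.
- Cai, Fürer, Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*.
- Chaintron, Chizat, Maass (2026a). ResNets of all shapes and sizes. arXiv:2603.18168.
- Chaintron, Chizat, Maass (2026b). Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514.
- Chizat (2025). The hidden width of deep ResNets. arXiv:2509.10167.
- Daniely, Malach (2020). Learning parities with neural networks. *NeurIPS*.
- Dey et al. (2025). Don't be lazy: CompleteP enables compute-efficient deep transformers. arXiv:2505.01618.
- Geerts (2021). On the expressive power of linear algebra on graphs. *Theory Comput. Syst.*
- Griffiths (1967). Correlations in Ising ferromagnets I. *J. Math. Phys.*
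- Grigoriev (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*
- Hella (1996). Logical hierarchies in PTIME. *Inform. Comput.*
- Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Maron, Ben-Hamu, Serviansky, Lipman (2019). Provably powerful graph networks. *NeurIPS*.
- Schoenebeck (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.
- Yang, Hu (2021). Feature learning in infinite-width neural networks. arXiv:2011.14522.
- Yang, Yu, Zhu, Hayou (2024). Tensor Programs VI. *ICLR*.
- Yao, Wu, Gao (2025). Understanding scaling laws in deep neural networks via feature learning dynamics. arXiv:2512.21075.
- Zhou, Bordelon (2026). Sliding networks. arXiv:2610.33840.

## A Useful Mathematical Results

**Master Theorem** (Yang & Hu, 2021, Definition 7.3 and Theorem 7.4). Consider a finite program built from Gaussian initial vectors with i.i.d. coordinates, independent matrices $W$ with i.i.d. $\mathcal N(0,1/n)$ entries, their transposes, pseudo-Lipschitz coordinatewise maps and empirical averages. Assign each vector $x$ a random variable $Z^x$. Coordinatewise maps act directly on these variables, and
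$$Z^{Wx}=\hat Z^{Wx}+\sum_yZ^y\,\mathbb E\big[\partial Z^x/\partial\hat Z^{W^\top y}\big].$$
The sum runs over earlier products $W^\top y$, and the derivative is formal. The variables $\hat Z$ are centered and jointly Gaussian, with $\operatorname{Cov}(\hat Z^{Wx},\hat Z^{Wx'})=\mathbb EZ^xZ^{x'}$. They are independent of the initial vectors and across matrices, with $W$ and $W^\top$ counted as different. Then every empirical average converges almost surely to the corresponding expectation.

**Gaussian interpolation.** Let $\psi$ be smooth with polynomially bounded derivatives. Then $\Sigma\mapsto\mathbb E\psi(\mathcal N(0,\Sigma))$ is Lipschitz on bounded sets of positive semidefinite matrices. Indeed, its derivative along the segment from $\Sigma$ to $\Sigma'$ is $\frac12\sum_{ij}(\Sigma'-\Sigma)_{ij}\mathbb E\,\partial_i\partial_j\psi$.

**Gronwall's inequality.** If $0\le a_\ell\le a+\frac bL\sum_{\ell'<\ell}a_{\ell'}$ for $0\le\ell\le L$, with $a,b\ge0$, then $a_\ell\le ae^b$.

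## B Infinite-Width Dynamics

*Proof of Proposition 1.* At finite width put $g_\ell=n\,\partial f/\partial h_\ell$, $p_\ell=W_{\ell,2}^\top g_\ell/\sqrt n$ and $\delta_\ell=\phi'(z_\ell)\odot p_\ell$. Then $g_L=v$ and $g_{\ell-1}=g_\ell+cL^{-\alpha}W_{\ell,1}^\top\delta_\ell/\sqrt n$. An example with residual $r$ contributes the increments
$$U:\ \eta_Ur\,g_0x^\top,\qquad v:\ \eta_vr\,h_L,\qquad \tfrac{W_{\ell,1}}{\sqrt n}:\ \varepsilon\eta_1r\,\tfrac{\delta_\ell h_{\ell-1}^\top}n,\qquad \tfrac{W_{\ell,2}}{\sqrt n}:\ \varepsilon\eta_2r\,\tfrac{g_\ell\,\phi(z_\ell)^\top}n. \tag{5}$$
So training is a program of the kind described in Appendix A.

Consider the normalized initial matrices. Denote the Gaussian parts of their products $W_{\ell,1}h_{\ell-1}$, $W_{\ell,2}^\top g_\ell$, $W_{\ell,2}\phi(z_\ell)$, $W_{\ell,1}^\top\delta_\ell$ by $\hat z,\ \hat p,\ L^\alpha\zeta_\ell,\ L^\alpha\xi_\ell$. By induction along the program, stream variables are linear in the sources, and the inner variables of a block are functions of its $\hat z,\hat p$.

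The four correction terms given by the Master Theorem are therefore
$$L^{-\alpha}\tfrac{\partial h_{\ell-1}}{\partial\xi_\ell}\delta,\qquad L^{-\alpha}\tfrac{\partial g_\ell}{\partial\zeta_\ell}\phi(z),\qquad \varepsilon P_\ell g_\ell,\qquad \varepsilon Q_\ell h_{\ell-1}.$$
The increments (5) give the $\flat$ terms. The identities $L^{-\alpha}=\varepsilon\nu$, $\varepsilon L^{-\alpha}=1/L$ and $L^{-2\alpha}=\nu/L$ now yield (2)–(4). ∎

For a vector $y$ of linear forms in the sources, let $|y|$ be its $L^2$ norm plus its largest absolute coefficient. A superscript $(k)$ selects the rows of step $k$.

**Lemma 1.** *Uniformly in $L$, $\ell$ and bounded $c$, the quantities $|h_\ell|$, $|g_\ell|$, $\Theta_\ell$ and $\Psi_\varepsilon(\Theta_\ell)$ are bounded, and*
$$|h_\ell-h_0|+|g_\ell-g_L|\le Cc .$$
*If $\eta_v=0$ and $G^\flat\mathbf 1=0$, the constants depend on $\eta_U$ only through a bound on $c\eta_U$.*

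*Proof.* Assume the claims for all steps before $k$. The residuals of those steps are then bounded. Their inner variables, and the derivatives of these in $\hat z,\hat p$, have bounded moments of every order. Also $|h_0^{(k)}|+|g_L^{(k)}|\le C$.

*Forward pass.* Put $a_\ell=1+|h_\ell^{(k)}|$. By (4) and Cauchy–Schwarz, $A_\ell^{(k)}=O(a_{\ell-1})$. Since $\phi'$ is bounded, $\|\phi(z^{(k)})\|_{L^2}\le Ca_{\ell-1}$. We also have $P=\mathbb E[\operatorname{diag}(\phi'(z))A\,\partial\delta/\partial\hat p]$, so $D_\ell^{(k)}=O(a_{\ell-1})$. The matrix $D_\ell$ is strictly causal and the $\zeta_\ell$ are independent. Hence
$$|h_\ell^{(k)}-h_0^{(k)}|^2\le Cc^2\Big(1+\tfrac1L\sum_{\ell'<\ell}a_{\ell'}^2\Big),$$
and Gronwall's inequality applies. In particular, $z^{(k)}$ and its derivatives now have bounded moments.

*Backward pass.* Put $a_\ell=1+|g_\ell^{(k)}|$. Then $B_\ell^{(k)}$ and $\|\delta^{(k)}\|_{L^2}$ are $O(a_\ell)$. For $i$ in step $k$,
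$$\frac{\partial\delta_i}{\partial\hat z_j}=\phi''(z_i)\,p_i\frac{\partial z_i}{\partial\hat z_j}+\varepsilon\phi'(z_i)\Big(B\frac{\partial\phi(z)}{\partial\hat z}\Big)_{ij}.$$
This is within $C\varepsilon a_\ell$ in $L^1$ of the centered variable $1_{i=j}\phi''(\hat z_i)\hat p_i$. So $Q_\ell^{(k)}$ and $\tilde D_\ell^{(k)}$ are $O(a_\ell)$. The same Gronwall argument, run from $\ell=L$, completes the step.

For the last claim, write $\eta_UG^\flat g_0=\eta_UG^\flat(g_0-g_L)$ and use the $O(c)$ bound from earlier steps. ∎

## C The Ceiling: Proof of Theorem 1

Fix an $m$-system $\mathcal M$ with $m\ge3$, and put $\bar m=2\lfloor m/2\rfloor$. Define the *oscillation* of a matrix by
$$[M]=\max\big|M_{(k,a),(k',b)}-M_{(k,\pi a),(k',\pi b)}\big|.$$
The maximum runs over all steps, all $\pi\in\mathcal M$ and all $a,b$ in the domain of $\pi$. Vectors are treated in the same way, and for tuples we take the maximum.

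We need a *matching property*. Let $\pi\in\mathcal M$ have domain $Y$. The tuples $(b_1,\dots,b_t)$ with $|Y\cup\{b_1,\dots,b_t\}|\le m$ can be matched bijectively with the corresponding tuples for $\pi Y$, so that each match extends $\pi$ within $\mathcal M$. To see this, map one entry at a time. Use $\tau$ while the current domain has fewer than $m$ elements, and the current map afterwards.

Since $m\ge3$, matching the summation index gives
$$[MM']\le C\big([M]\,\|M'\|+\|M\|\,[M']\big). \tag{6}$$
Also $[I]=[J]=[G]=0$ and $[r]\le C[\mathring f]$. For bounded $M$ and $r$ we have $[M^\flat]\le C([M]+[r])$.

**Lemma 2.** *The map $\Psi_\varepsilon$ extends smoothly in $\varepsilon$ to $\varepsilon=0$, and has a decomposition $\Psi_\varepsilon=\Psi_\varepsilon^{<}+\varepsilon^{\bar m}\mathcal R_\varepsilon$. On bounded sets of $\Theta$, uniformly in $\varepsilon\in[0,1]$, the maps $\Psi_\varepsilon$ and $\mathcal R_\varepsilon$ are bounded and Lipschitz, and $[\Psi_\varepsilon^<(\Theta)]\le C[\Theta]$.*

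*Proof.* The solution of (2) is smooth in $(\varepsilon,A,B,\hat z,\hat p)$, with derivatives polynomially bounded in $\hat z,\hat p$. The expectations in the definitions of $P$ and $Q$ vanish at $\varepsilon=0$. Thus $\Psi_\varepsilon$ is smooth in $\varepsilon\in[-1,1]$. By Gaussian interpolation, its $\varepsilon$-derivatives are Lipschitz on bounded sets of $\Theta$.

Replacing $(\varepsilon,\hat p)$ by $(-\varepsilon,-\hat p)$ fixes $z$ and negates $p$ and $\delta$. So $\Psi_\varepsilon$ is even in $\varepsilon$. Let $\Psi^<_\varepsilon$ be its Taylor polynomial of order $\bar m-1$. By evenness it has degree at most $m-2$. The integral form of the remainder gives the claims about $\mathcal R_\varepsilon$.

Now iterate (2). By induction on $t$, the coefficient of $\varepsilon^t$ in a smooth function of $(z_i,p_i)$ is a sum over $(j_1,\dots,j_t)\in\mathcal I^t$. Each summand is a fixed function of the entries of $A,B,\hat z,\hat p$ at the indices $i,j_1,\dots,j_t$. Hence the coefficient of $\varepsilon^t$ in $\Phi_{ij}$ or $\Delta_{ij}$ is a sum of terms that involve at most $t+2$ examples.

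For $P_{ij}$ and $Q_{ij}$, this coefficient comes from order $t+1$. However, the derivative at index $j$ vanishes unless $j\in\{i,j_1,\dots,j_{t+1}\}$. So again at most $t+2\le m$ examples occur.

Each term is a locally Lipschitz function of the submatrices of $\Theta$ on its indices. This function depends only on which indices coincide. The matching property therefore pairs the terms of $\Psi^<_{ij}$ with those of $\Psi^<_{\pi i,\pi j}$, and paired terms differ by at most $C[\Theta]$. ∎

Lemma 2 respects the order of computation, because entries of $\Theta$ that have not yet been computed can be set to zero. Up to step $k$, the entries of $\Phi,P$ use $H,A$ up to step $k$ and $\Gamma,B$ up to step $k-1$. The entries of $\Delta,Q$ use $\Theta$ up to step $k$.

*Proof of Theorem 1.* For a vector $y$ of linear forms, put $[y]=\max_\sigma[\partial y/\partial\sigma]$, where $\sigma$ runs over the sources. We show, uniformly for bounded $c$, that
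$$[h_\ell]+[g_\ell]+[\Theta_\ell]+[\mathring f]\le Cc\,\varepsilon^{\bar m},\qquad [\Psi_\varepsilon(\Theta_\ell)]\le C\varepsilon^{\bar m}. \tag{7}$$

By Lemma 1 and induction through the boundary conditions of (3), the coefficients of all $\zeta_\ell$ and $\xi_\ell$ are $O(c)$. For stream vectors $y,y'$ we have $\mathbb E\,yy'^\top=\sum_\sigma\frac{\partial y}{\partial\sigma}\operatorname{Cov}(\sigma)(\frac{\partial y'}{\partial\sigma})^\top$. So (6) gives
$$[\mathbb E\,yy'^\top]\le C\Big([y]+[y']+\tfrac cL\sum_\ell([\Phi_\ell]+[\Delta_\ell])\Big). \tag{8}$$
For given steps of $y$ and $y'$, only the sources already created enter this bound.

Assume (7) for everything computed before forward pass $k$. Let $o_\ell$ be the oscillation of the entries of $\Phi_\ell,P_\ell$ computed in this pass. By (3) and (6),
$$[h_\ell^{(k)}]\le Cc\Big(\varepsilon^{\bar m}+\tfrac1L\sum_{\ell'\le\ell}o_{\ell'}\Big).$$
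Apart from $\hat h$, the only sources of step $k$ in $h_\ell^{(k)}$ are the $\zeta_{\ell'}^{(k)}$ with $\ell'\le\ell$. So (8) and (4) give the same bound for the new entries of $H_{\ell+1}$ and $A_{\ell+1}$. Lemma 2 then gives
$$o_{\ell+1}\le C\Big(\varepsilon^{\bar m}+\tfrac1L\sum_{\ell'\le\ell}o_{\ell'}\Big).$$
Gronwall's inequality proves (7) for this pass.

For the backward pass, let $o_\ell$ refer to the new entries of $\Delta_\ell,Q_\ell$. The only new sources in $g_\ell^{(k)}$ are the $\xi_{\ell'}^{(k)}$ with $\ell'>\ell$. The same inequalities therefore hold for $g_\ell,\Gamma_\ell,B_\ell$ and $o_\ell$, with sums over $\ell'>\ell$. Finally, (8) bounds $[\mathring f^{(k)}]$, which closes the induction. The theorem is the bound on $[\mathring f]$. ∎

## D Lower Bounds: Proofs of Theorem 2(a) and Proposition 2

Identify subsets of $[d]$ with vectors over $\mathbb F_2$. An *equation* $(V,e)$ stands for $\sum_{i\in V}t_i=e$. Start from $(\emptyset,0)$, $(S_0,1)$ and all $(S,0)$ with $S\in\mathcal S$. A *derivation of width $\kappa$* repeatedly adds two equations, provided the result has $|V|\le\kappa$.

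**Lemma 3.** *Let $m\ge3$. If $(\emptyset,1)$ has no derivation of width $mq$, then $\mu_L(S_0)=O(\varepsilon^{\bar m})$ for all hyperparameters.*

*Proof.* The hypothesis implies $S_0\notin\mathcal S$. For $|V|\le mq$, the derivable equations supported in $V$ form a subspace that does not contain $(\emptyset,1)$. So they have a solution. Moreover, every solution on $V'\subseteq V$ extends to $V$. Otherwise linear algebra would give a derivable equation, supported in $V'$, that it violates.

Let $X$ consist of all examples on $\mathcal S\cup\{S_0\}$. For each $Y\subseteq X$ with $|Y|\le m$, and each solution $t$ on the union of its supports, take the map $(S,s)\mapsto(S,(-1)^ts)$ on $Y$. These maps preserve inner products and training labels, and hence the losses. To build $\tau$, extend $t$ to each support separately and apply that extension to all examples on the support. We obtain an $m$-system.

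A solution $t$ on $S_0$ has odd parity, so it flips every label there. Therefore
$$2\mu_L(S_0)=2^{-q}\sum_sy_{S_0,s}\big(\mathring f^{(K)}(x_{S_0,s})-\mathring f^{(K)}(x_{S_0,(-1)^ts})\big), \tag{9}$$
and Theorem 1 applies. ∎

**Lemma 4.** *Let $S_0,\dots,S_N$ be i.i.d. uniform supports with $N=o((d/\log d)^{q/2})$. Fix $\kappa$ and put $\Lambda=\lceil\log d\rceil$. With probability $1-o(1)$:*

1. *no subfamily with more than $\Lambda$ and at most $2\Lambda$ members has a sum of size at most $\kappa$;*
2. *no subfamily that contains $S_0$ and has at most $\Lambda$ members sums to zero.*

*Proof.* Suppose $r\le2\Lambda$ supports have a sum of size at most $\kappa\le qr$. Elements of their union outside the sum are covered at least twice, so the union has at most $u=\lfloor(qr+\kappa)/2\rfloor$ elements. This has probability at most
$$\binom du\Big(\frac ud\Big)^{qr}\le e^{qr}\Big(\frac{qr}d\Big)^{(qr-\kappa)/2}\le d^{\kappa/2}\vartheta^r,\qquad \vartheta=e^q(2q\Lambda/d)^{q/2}.$$
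We have $(N+1)\vartheta\to0$. The first claim thus fails with probability at most $d^{\kappa/2}\sum_{r>\Lambda}((N+1)\vartheta)^r=o(1)$. Taking $\kappa=0$, the second fails with probability at most $\sum_{r\ge1}N^{r-1}\vartheta^r=o(1)$. ∎

*Proof of Theorem 2(a).* Choose $m\ge3$ with $(1-\alpha)\bar m\ge j$, and apply Lemma 4 with $\kappa=mq$. By its first claim and induction, every derivable equation is a sum of at most $\Lambda$ starting equations. By its second claim, $(\emptyset,1)$ is not derivable. Lemma 3 concludes. ∎

*Proof of Proposition 2.* Suppose inductively that all earlier residuals depend only on the step, the support and the label. Consider the contribution of a training support $S$ to the predictions on a support $S'$. It is invariant under sign changes that are even on $S$.

If $S'\ne S$, every sign change on $S'$ extends to such a change, so the contribution is constant on $S'$. If $S'=S$, it depends only on the label. This closes the induction and shows that predictions are constant on each unseen support. Finally, $\mathbb P(S_0\in\mathcal S)\le N/\binom dq$. ∎

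## E Upper Bounds: Proofs of Theorems 2(b), 2(c) and 4

For the positive results we take $\eta_v=0$, $\mathcal L=-yf$, and $\lambda_{k,S}=\lambda$ on $\mathcal S$, where $\lambda^{-1}=(2\rho)^q|\phi^{(q)}(0)|$. The residuals are then constants. Since $\sum_sy_{S,s}x_{S,s}=0$, we have $G^\flat\mathbf 1=0$.

For $\psi\in\mathbb R^{\mathcal I}$ put $\chi(\psi)=\lambda\sum_sy_{S_0,s}\psi_{(K,(S_0,s))}$. We have $\mathring f=\partial h_L/\partial\hat v$. The part $\partial h_0/\partial\hat v$ is linear in the input, so $\chi$ annihilates it. Hence
$$2^q\lambda\,\mu_L(S_0)=\frac cL\sum_\ell\chi(D_\ell\dot g_\ell),\qquad \dot g_\ell:=\partial g_\ell/\partial\hat v=\mathbf 1+O(c). \tag{10}$$

For $u\in\mathbb R^d$ write $u_S=\prod_{i\in S}u_i$. With $t$ uniform on $[-1,1]^S$, define
$$F_S(u)=\lambda\sum_sy_{S,s}\,\phi(\langle u,x_{S,s}\rangle)=w_Su_S\,\frac{\mathbb E_t\,\phi^{(q)}(\rho\sum_{i\in S}t_iu_i)}{|\phi^{(q)}(0)|},\qquad F=\sum_{S\in\mathcal S}F_S .$$
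The identity is the fundamental theorem of calculus in each coordinate. It shows that $F_S$ extends smoothly to $\rho=0$, with polynomially bounded derivatives.

At $\rho=0$ we have $F_S=\pm w_Su_S$. In the recursions below, the changes of variables $u_i\mapsto w_iu_i$ and $b\mapsto\pm b$ then let us assume $F_S=u_S$. For given $d$ there are finitely many triples $(w,\mathcal S,S_0)$, so small parameters can be chosen for all of them at once.

### E.1 Moving inner neurons

Take $\eta_U=0$ and $\eta_1=\eta_2=1$. By Lemma 1, $\Theta_\ell=\Theta_*+O(c)$, where $\Theta_*=(G,J,G^\flat,J^\flat)$. At $\Theta_*$, the solution of (2) is $z_{(k,a)}=\langle u^k,x_a\rangle$ and $p_{(k,a)}=b^k$, with
$$u^{k+1}=u^k+\varepsilon b^k\nabla F(u^k),\qquad b^{k+1}=b^k+\varepsilon F(u^k),\qquad (u^0,b^0)\sim\mathcal N(0,I_{d+1}). \tag{11}$$
Let $D_*$ be the corresponding matrix $P+\Phi^\flat$. Gaussian integration by parts in $b^0$ gives $(D_*\mathbf 1)_{(k,a)}=\varepsilon^{-1}\mathbb E[b^k\phi(\langle u^k,x_a\rangle)]$. So (10) and the Lipschitz bound in Lemma 2 give, uniformly in $L$,
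$$2^q\lambda\,\mu_L(S_0)=\frac c\varepsilon M(\varepsilon,\rho)+O(c^2),\qquad M(\varepsilon,\rho)=\mathbb E[b^KF_{S_0}(u^K)]. \tag{12}$$
The function $M$ is smooth on $[0,1]^2$. We regard $b$ as a coordinate $u_0$ and write $\tilde S=S\cup\{0\}$.

**Lemma 5.** *$M(\varepsilon,0)$ is a polynomial with nonnegative coefficients. Suppose $\tilde S_0$ is a sum over $\mathbb F_2$ of at most $K$ distinct sets $\tilde S$ with $S\in\mathcal S$. Then some $t$ of these sets sum to $\tilde S_0$, and the coefficient of $\varepsilon^t$ is at least 1.*

*Proof.* At $\rho=0$, one step of (11) is the substitution $u_i\mapsto u_i+\varepsilon\sum_{S:\,i\in\tilde S}u_{\tilde S\setminus i}$. We apply it $K$ times to $u_{\tilde S_0}$. All coefficients and all Gaussian moments are nonnegative. It therefore suffices to produce one monomial with only even exponents.

In one substitution we may keep a monomial, or replace one factor $u_i$ by $\varepsilon u_{\tilde S\setminus i}$. The replacement adds $\tilde S$ to the parity vector of the exponents. Initially that vector is the sum of the given sets. While it is nonzero, pick $i$ with odd exponent. Then $u_i$ is present, and $i$ lies in an unused set, which we use next. The parity vector remains the sum of the unused sets, so it reaches zero within $K$ steps. ∎

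*Proof of Theorem 2(c).* Here $\varepsilon=1$, and we take $K=d+1$. Among $N+1$ vectors in $\mathbb F_2^{d+1}$, at most $d+1$ lie outside the span of the others. By exchangeability, Lemma 5 applies with probability at least $1-\frac{d+1}{N+1}$, and then $M(1,0)\ge1$. Choose $\rho$ so that $M(1,\rho)\ge1/2$, and then choose $c$ small in (12). ∎

*Proof of Theorem 4.* Take the maps $(S,s)\mapsto(S,(-1)^ts)$ on at most $q$ examples, where $t$ satisfies the starting equations of the stars involved. If at most $q-1$ stars are involved, any new star has an edge that lies in none of them. This edge can be used to fix its parity. So the maps form a $q$-system, with $\bar m=q-1$. The upper bound follows from (9) and Theorem 1.

For the lower bound, take $K=q$ in the present setting. As in (9), $|\chi(\psi)|\le C[\psi]$. Since $[\Theta_*]=0$, Lemma 2 and (7) give
$$[D_*]\le C\varepsilon^{q-1},\qquad [D_\ell-D_*]\le C[\Theta_\ell]+C\varepsilon^{q-1}\|\Theta_\ell-\Theta_*\|\le Cc\,\varepsilon^{q-1},\qquad [\dot g_\ell]\le Cc\,\varepsilon^{q-1}.$$
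Apply (6) to $D_\ell\dot g_\ell-D_*\mathbf 1=(D_\ell-D_*)\dot g_\ell+D_*(\dot g_\ell-\mathbf 1)$. The error in (12) then improves to $O(c^2\varepsilon^{q-1})$.

The bound on $[D_*]$ also shows that $M(\varepsilon,\rho)=O(\varepsilon^q)$ for each $\rho>0$. So the first $q$ Taylor coefficients in $\varepsilon$ vanish for all $\rho\in[0,1]$, and $M/\varepsilon^q$ extends continuously to $[0,1]^2$.

Since $q+1$ is even, the $q$ sets $\tilde S$ with $S\in\mathcal S$ sum to $\tilde S_0$. No proper subfamily does, because each training star is the only one containing some edge of $S_0$. Lemma 5 thus gives $M(\varepsilon,0)\ge\varepsilon^q$. Hence $M(\varepsilon,\rho)\ge\varepsilon^q/2$ for small $\rho$, and a small $c$ gives the test bound.

With a training star in place of $S_0$, we have $M(0,\rho)=0$, and Lemma 5 gives $M(\varepsilon,0)\ge\varepsilon$. The same continuity argument and (12) give the training bound. ∎

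### E.2 Collapsed inner neurons

Join two coordinates by an edge if they form the symmetric difference of two training supports.

**Lemma 6.** *For uniform supports and $N\ge d^{q/2}\log d$, this graph is connected with probability $1-o(1)$.*

*Proof.* Use two groups of $N'=\lfloor d^{q/2}(\log d)/2\rfloor$ samples. With probability $1-o(1)$, the first group has two properties.

- Every coordinate lies in at least $N'/d$ of its samples. This follows from the Chernoff bound.
- Every $q$-set shares exactly $q-1$ elements with fewer than $4q$ of its samples. The mean of this count is at most $d^{-1/3}$, so a union bound gives failure probability at most $d^{q-4q/3}$.

Fix a nonempty $Y\subset[d]$ with $|Y|\le d/2$. In a sample from the first group, exchange an element of $Y$ for a new element outside $Y$. There are at least $|Y|N'/3$ ways to do this, and they produce at least $|Y|N'/(12q)$ distinct supports. If the second group contains one of them, an edge leaves $Y$. It misses all of them with probability at most
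$$\exp\big(-|Y|N'^2/(12qd^q)\big)\le\exp\big(-|Y|(\log d)^2/(50q)\big).$$
The sum over $Y$ is $o(1)$. ∎

*Proof of Theorem 2(b).* Take $K=2d$, $\eta_1=0$, $\eta_2=1/\theta$ and $\eta_U=\theta/c$. For fixed $\theta$ and $\rho$, the bounds of Lemma 1 are uniform as $c\to0$.

*Step 1: the limit $c\to0$, $L\to\infty$.* Let $\bar Q=\frac1L\sum_\ell Q_\ell$. By (3) and Lemma 1, in the norm $|\cdot|$,
$$h_0=\hat h+\theta G^\flat\Big(\sum_\ell\xi_\ell+\bar Qh_0\Big)+O(c).$$
The matrix $G^\flat\bar Q$ is bounded and nilpotent, so we can solve for $h_0$. The solution shows that $A_\ell$ is independent of $\ell$ up to $O(c)$. Lemma 1 gives the same for $H_\ell$, and also $\Gamma_\ell=J+O(c)$ and $B_\ell=J^\flat/\theta+O(c)$.

Since $\varepsilon\to0$, every limit point satisfies, with $\nu_0=\lim\nu$,
$$(\Phi,\Delta,P,Q)=\Psi_0(H,J,A,J^\flat/\theta),\qquad R=(I-\theta G^\flat Q)^{-1},$$
$$A=\nu_0\theta RG^\flat,\qquad H=R\big(G+\nu_0\theta^2G^\flat\Delta G^{\flat\top}\big)R^\top.$$
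By (10), $2^q\lambda\theta\mu_L(S_0)/c$ tends to $\chi((\theta P+\Phi^\flat)\mathbf 1)$ along the same sequence.

At $\varepsilon=0$, the matrices $\Phi,\Delta$ do not depend on $(A,B)$, and $P,Q$ are linear in $(A,B)$. Thus $(\Phi,\Delta,\theta P,\theta Q)=\Psi_0(H,J,\theta A,J^\flat)$. Since $G^\flat$ is strictly causal, these equations determine each step from the earlier ones. So the limit is unique, and it extends continuously to $\theta=0$.

*Step 2: the limit $\theta\to0$.* At $\theta=0$ we have $A=0$ and $\theta P=0$, while $\theta Q$ becomes
$$Q^\circ=\mathbb E\,\partial\big(\phi'(\hat z)\odot J^\flat\phi(\hat z)\big)/\partial\hat z .$$
Write $\hat h_{(k,a)}=\langle\omega,x_a\rangle$ with $\omega\sim\mathcal N(0,I_d)$. We may realize $\hat z$ as the solution of $\hat z=\hat h+G^\flat Q^\circ\hat z$.

Let $\Pi\psi=\langle\mathbb E[\psi\omega],\omega\rangle$ be the projection onto linear functions of $\omega$, applied componentwise. The chain rule and Gaussian integration by parts give $Q^\circ\hat z=\Pi[\phi'(\hat z)\odot J^\flat\phi(\hat z)]$. Therefore $\hat z_{(k,a)}=\langle u^k,x_a\rangle$, where
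$$u^{k+1}=u^k+\Pi\big[b^k\nabla F(u^k)\big],\qquad b^{k+1}=b^k+F(u^k),\qquad u^0=\omega,\ b^0=0 .$$
The rescaled margin from Step 1 becomes $\mathbb E[b^KF_{S_0}(u^K)]$, which is continuous in $\rho\in[0,1]$.

*Step 3: positivity at $\rho=0$.* Write $u^k=V_k\omega$, so that $V_0=I$ and $V_{k+1}=V_k+\mathbb E[b^k\nabla F(u^k)\omega^\top]$. All polynomials in $\omega$ that occur have nonnegative coefficients. Hence $V_k$ is entrywise nondecreasing.

Suppose $Y\cup\{i\}$ and $Y\cup\{l\}$ are training supports, with $|Y|=q-1$. Then $b^{k+1}$ contains $(V_k)_{lj}\,\omega_Y\omega_j$, and $\partial_iF(u^{k+1})$ contains $\omega_Y$. So
$$(V_{k+2})_{ij}\ge(V_k)_{lj}\,\mathbb E[\omega_Y^2\omega_j^2]\ge(V_k)_{lj}.$$
On the event of Lemma 6, every entry of $V_K$ is therefore at least 1. For any $S\in\mathcal S$, both $b^K$ and $u^K_{S_0}$ then contain $\omega_S$ with coefficient at least 1. Thus $\mathbb E[b^Ku^K_{S_0}]\ge1$ for every support $S_0$. Choosing first $\rho$, then $\theta$, then $c$ small completes the proof. ∎

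## F Polynomial Size: Proof of Theorem 3

**The distribution.** Fix a 2-edge-connected $q$-regular graph in which every set containing between one third and two thirds of the vertices has more than $3q+1$ outgoing edges. Such a graph exists: with high probability, large random $q$-regular graphs are $q$-connected and have edge expansion bounded below (Bollobás, 1988; 2001).

Cut one edge into two half-edges and take $d'=\Theta(d)$ copies of the graph. Each uncut edge of each copy is a private coordinate. One half-edge of copy $i$ is the *terminal* coordinate $i$. The other is a *hub* coordinate shared by all copies. The stars of copy $i$ then sum to $\{i,\text{hub}\}$. Any remaining coordinates are unused.

With probability $1/2$ draw a uniform star. Otherwise draw a uniform $q$-set of terminals.

*Proof of (a).* Condition on the types of all samples, with $S_0$ of terminal type. Apply Lemma 4 to the terminal supports with $\kappa=6q$. We claim that every equation derivable in width $3q$ is a sum of at most $\Lambda$ terminal supports and at most one third of the stars of each copy.

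Consider a sum of two such equations whose support has size at most $3q$. In each copy it uses at most two thirds of the stars. The uncut outgoing edges of the corresponding vertex set lie in its support, so it uses at most one third. Each copy that is used contributes a private coordinate, so at most $3q$ copies are used. The terminal supports therefore have a sum of size at most $6q$, and Lemma 4 bounds their number by $\Lambda$. This proves the claim.

An equation with empty support uses no copy. So the second part of Lemma 4 excludes $(\emptyset,1)$, and Lemma 3 with $m=3$ concludes. ∎

*Proof of (b).* With probability $1-o(1)$, the sample contains every star and some terminal support $S_1$. Let $S_0$ be any terminal support. Since $|S_0\triangle S_1|$ is even, $\tilde S_0$ is the sum of $\tilde S_1$ and the extended stars of the copies in $S_0\triangle S_1$. So Lemma 5 applies to every support of positive probability, with $K$ depending only on $q$.

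Use the hyperparameters of Appendix E.1. Write poly for a bound $d^{O(1)}$, and $\|y\|_p^p=\frac1n\sum_i|y_i|^p$. Since $K$ is constant, the iterates (11) and their derivatives in $\rho$ and the initial data are bounded by $\mathrm{poly}\cdot(1+|u^0|+|b^0|)^{O(1)}$. Hence some $\rho=1/\mathrm{poly}$ gives $M(1,\rho)\ge3/4$.

With probability $1-o(1)$, all initial $W_{\ell,i}$ have operator norm at most $3\sqrt n$, and $\Sigma=\operatorname{diag}(U^\top U/n,\|v\|_2^2)$ is within $n^{-1/4}$ of the identity. Let $c\le1/\mathrm{poly}$. Induction over the steps, using (5), bounds all normalized block weights by poly in operator norm. It also gives
$$\|h_\ell-Ux\|_2+\|g_\ell-v\|_2\le c\cdot\mathrm{poly}.$$

Compare each block with a starred copy that has the same initialization and is updated by (5) with $h=Ux$ and $g=v$. Given $U$ and $v$, the $nL$ starred neurons are i.i.d. They follow (11), with initial covariance $\Sigma$ and with increments multiplied by $\Sigma$. The mean of $b^KF_{S_0}(u^K)$ is thus within $\mathrm{poly}\cdot n^{-1/4}$ of $M(1,\rho)$.

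For $n\ge d^C$, the Chebyshev and Markov inequalities now give two facts with probability $1-o(1)$. First, the empirical mean of $b^KF_{S_0}(u^K)$ is at least $2/3$ for every $S_0$ of positive probability. Second, the average of $\|p^*_\ell\|_4^4$ over blocks is at most poly at every step.

Let $e_{\ell,k}$ be $c$ plus the operator-norm distance between the true and starred normalized weights of block $\ell$ at step $k$. Then $\|z-z^*\|_2+\|p-p^*\|_2\le\mathrm{poly}\cdot e_{\ell,k}$. Since $|\phi'(z)-\phi'(z^*)|\le C|z-z^*|^{1/2}$, Hölder's inequality gives
$$\|\delta-\delta^*\|_2\le\mathrm{poly}\cdot\big(e_{\ell,k}+e_{\ell,k}^{1/2}\|p^*\|_4\big).$$
By (5) and Cauchy–Schwarz, the averages over blocks satisfy $\bar e_{k+1}\le\mathrm{poly}\cdot(\bar e_k+\bar e_k^{1/2})$. Hence $\bar e_K\le\mathrm{poly}\cdot c^{2^{-K}}$.

Finally,
$$f(x)=\frac{v^\top Ux}n+\frac c{nL}\sum_\ell\big\langle W_{\ell,2}^\top v/\sqrt n,\ \phi(z_\ell)\big\rangle ,$$
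and the linear term has zero margin. So $2^q\lambda/c$ times the margin is at least $2/3-\mathrm{poly}\cdot c^{2^{-K}}$. This exceeds $1/2$ for a suitable $c=1/\mathrm{poly}$. The margin is then at least $d^{-C}$. ∎

## G Related Work

**Depth scalings and collapse.** The linearization of multi-layer blocks appears in Yang et al. (2024), Bordelon et al. (2024a), Chizat (2025) and Yao et al. (2025). Dey et al. (2025) single out $\alpha=1$ by a non-laziness criterion and support it experimentally. Chaintron et al. (2026a,b) prove convergence to the $\alpha=1$ limit, without claims about the quality of the learned features. Zhou & Bordelon (2026) observe that the residual stream stays Gaussian under SGD, and stress that approaching a limit need not lower the loss. Proposition 1 is a Tensor Program form of such mean-field equations, and we do not claim it as new.

**Separations from kernels.** Many works separate feature learning from fixed features, for example Daniely & Malach (2020) and Barzilai (2026). Proposition 2 is an elementary statement of this kind. Theorems 2 and 3 instead separate two regimes that both learn features.

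**Counting logic and XOR.** The link between matrix products, entrywise operations and the two-dimensional Weisfeiler–Leman test is known from graph learning (Maron et al., 2019; Geerts, 2021). The star datasets adapt the construction of Cai et al. (1992). Lemmas 3 and 4 follow the width arguments of Ben-Sasson & Wigderson (2001), Grigoriev (2001), Schoenebeck (2008) and Atserias et al. (2009). The scale $d^{q/2}$ is familiar from tensor completion (Barak & Moitra, 2016), and our positivity arguments follow the idea behind the inequalities of Griffiths (1967). Our contribution is to show that the depth expansion of trained ResNets obeys this hierarchy, and to derive the resulting sample complexities.
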